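# A Single-Pass Randomized QLP Algorithm with Nearly Optimal Spectral Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to doubly logarithmic factors, how accurately a fixed number of singular triplets can be computed in one pass over the rows of a matrix. Our algorithm, Stream-QLP, reads an arbitrary $m\times n$ matrix $A$ once, in any row order, and uses matrix products and unpivoted QR decompositions. For fixed $k$ and $\varepsilon>0$, it stores $n\,m^{\varepsilon}\,\mathrm{polylog}\,m$ numbers and gives a rank-$k$ approximation with spectral error $O(\sqrt{\log m\,\log\log m})\,\sigma_{k+1}$. For $k=1$, storage $n\,\mathrm{polylog}\,m$ suffices, at the price of another factor $\sqrt{\log\log m}$. Conversely, every algorithm with a constant number of passes and $n^{2-\Omega(1)}$ bits loses a factor $\Omega(\sqrt{\log n/\log\log n})$. For polynomially many rows, the optimal factor is therefore $(\log n)^{1/2+o(1)}$. Likewise, the eigenvalue ratio needed for streaming principal component analysis in near-linear memory is $(\log n)^{1+o(1)}$, where the best previous sufficient ratio was of order $\log^2n$.

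**Keywords:** singular value decomposition, randomized QLP, single-pass algorithm, streaming PCA, triangular truncation, memory lower bound.

## 1. Introduction

Low-rank factorizations underlie principal component analysis (PCA), subspace estimation and model reduction. When a matrix does not fit in memory, their cost is governed by the number of times it must be read. Randomized methods keep this number small. For example, the Rand-QLP algorithm of Kaloorazi, Liu, Chen and de Lamare [1] makes three passes. The price appears when the trailing singular values decay slowly: the spectral error can then exceed the optimum by a power of the dimension. Power iteration removes this loss, but takes logarithmically many passes [3].

Suppose that the rows of $A\in\mathbb R^{m\times n}$ can be read only once, with memory close to linear in $n$. We ask for the smallest $\alpha$ for which one can always find a rank-$k$ matrix $\widehat A_k$ with

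$$\|A-\widehat A_k\|\le\alpha\,\sigma_{k+1}.\tag{1}$$

For $k=1$, Price and Xun [4] posed a closely related question: how large must $R=\sigma_1^2/\sigma_2^2$ be for the leading right singular vector to be recoverable? They proved that $R$ of order $\log m\log n$ suffices.

### 1.1. Contributions

For fixed $k$ and $m\le n^{O(1)}$, we answer both questions up to powers of $\log\log n$:

$$\alpha=(\log n)^{1/2+o(1)},\qquad R=(\log n)^{1+o(1)}.$$

These values hold for every memory size from $n^{1+\varepsilon}$ to $n^{2-\varepsilon}$. For $k=1$ they hold down to $n\,\mathrm{polylog}\,n$.

The main result is the upper bound. It comes from a form of power iteration that runs within one pass and avoids the logarithmic growth caused by triangular truncation. The same factorization yields bounds on singular values and on left and right singular subspaces. The lower bound applies to all algorithms and to any constant number of passes.

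Our factor $\alpha$ also contains $k^{1/4}$, so the exponent is settled for $k\le(\log n)^{o(1)}$ and not for large ranks. The constants are large, and we report no numerical experiments.

### 1.2. Organization

Section 2 discusses earlier work. Section 3 presents the algorithm and the ideas behind it. Section 4 states the error bounds and the cost, and Section 5 concludes. All proofs are in the appendix.

## 2. Related Work

Let $m\ge n>k$, and let $A=U\Sigma V^T$ be the singular value decomposition (SVD), with $\sigma_1\ge\dots\ge\sigma_n$. The first $k$ singular vectors form $U_k$ and $V_k$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{(p)}$ for the spectral, Frobenius and Schatten $p$-norms. The letters $c$ and $C$ denote positive absolute constants.

Stewart's QLP decomposition [2] approximates the SVD by two pivoted QR decompositions. Rand-QLP [1] replaces pivoting by Gaussian sampling. Its sharpest subspace bound is $(\sigma_{k+1}/\sigma_k)^3$ times a random factor, which is of order $\sqrt n$ for fixed $k$. That bound is thus informative only for a polynomially large gap.

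Single-pass sketches [6], single-pass QLP [7] and Frequent Directions [9] have guarantees that involve the Frobenius norm of the spectral tail. For a flat tail and near-linear memory, they give $\alpha=n^{1/2-o(1)}$. Chang and Yang [8] improve sketches by running power iteration on a stored sketch. However, every mergeable summary of near-linear size, including every linear sketch, needs $R\ge n^{1/2-o(1)}$ [4].

The closest work is that of Price and Xun [4], who passed this barrier with Oja's iteration and left $k>1$ open. Kacham and Woodruff [5] reduced the sufficient ratio to $O(\log^2n)$ for arbitrary row order, and to $O(\log n)$ for random row order. They also showed that Oja's iteration with a fixed step can fail at a ratio of order $\log n/\log\log n$. We come within doubly logarithmic factors of their random-order bound for Oja's iteration without any assumption on the order. Our lower bound extends their obstruction, for arbitrary order, to all algorithms. Its instance is a rotation-invariant version of one in [4]. Lower bounds for adaptive linear measurements appear in [10].

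We borrow several analytic tools and prove them in the form needed. Lemma 1 combines Cuculescu's projections [12], a summation argument from noncommutative interpolation [13, 14], and a matrix form of Garsia's martingale argument [15, 16]. Lemma 2 uses a Landau–Kolmogorov inequality for contraction semigroups [17].

## 3. Proposed Stream-QLP Algorithm

Stream-QLP is a pipeline of stages. Each stage receives a stream of rows, retains a few orthogonal combinations of them, and passes the others on.

### 3.1. Description

By padding with zero rows, assume that $m=2^H$ and that $m$ exceeds an absolute constant. Put $h=\lfloor\log_2H\rfloor+1$ and $F=2h+1$. For $J\subseteq\{1,\dots,m\}$, let $\Pi_J$ be the coordinate projector.

**Blocks.** A dyadic interval of level $a$ is a set $\{i2^a+1,\dots,(i+1)2^a\}$. Let $D\le H$ be a power of two. A *pair of stride $D$* consists of dyadic intervals $J\subset J'$ of levels $a$ and $a+D$, where $D$ divides $a$. Let $J^-$ and $J^+$ be the parts of $J'$ before and after $J$.

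Each stride defines two families of index blocks: the nonempty sets $J^+\times J$, and the nonempty sets $J\times J^-$. One more family consists of the diagonal entries $\{t\}\times\{t\}$. There are $F$ families, and all blocks lie in the lower triangle. For a block $\beta=\mathcal R_\beta\times\mathcal C_\beta$ and an $m\times m$ matrix $K$, write $K_\beta=\Pi_{\mathcal R_\beta}K\Pi_{\mathcal C_\beta}$.

**Test matrices.** Let $A$ be the input of a stage, and let $K=AA^T$. Given a starting matrix $\Theta$ and a depth $q=O(H)$, define

$$Y_0=\Theta G_0,\qquad Y_j=\sum_\beta K_\beta Y_{j-1}G_{j,\beta},\qquad Z_j=\sum_{J\text{ dyadic}}\Pi_JY_jG_{j,J}\qquad(j\le q).\tag{2}$$

The first sum runs over all $F$ families. The matrices $G$ are independent. Each has $\ell=CH^3$ columns and independent $N(0,1/\ell)$ entries. Row $t$ of $Z_j$ depends only on the first $t$ rows of $A$ and $\Theta$.

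**Deflation.** To deflate $A$ by a test matrix $Z$ with $d$ columns, store the first $d$ rows of $[Z\ A]$. Append each new row, and annihilate its $Z$-part by an unpivoted QR decomposition. Pass on the $A$-part of that last row. The accumulated orthogonal matrix $[Q\ Q_\perp]$ satisfies $Q_\perp^TZ=0$. The stage retains $Q^TA$ and passes on $Q_\perp^TA$.

> **Algorithm 1: Stream-QLP**
>
> **Input:** the rows of $A$, a rank $k$, and $0<\varepsilon\le1/2$.
>
> 1. Deflate $A$ by $A\Omega$, where $\Omega\in\mathbb R^{n\times k}$ is standard Gaussian.
> 2. Send the output through $\lceil Ck^2m^\varepsilon H^6\rceil$ independent stages. Each deflates its own input by $[Z_0,\dots,Z_H]$, formed from (2) with $\Theta=I$.
> 3. Stack all retained rows into $B$, and compute the QR decomposition $B^T=PL^T$.

All stages run concurrently, so $A$ is read once. If they would retain more than $n$ rows in total, we use an ordinary row-by-row QR decomposition of $A$ to obtain $B$ instead. Composing the orthogonal transformations gives

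$$A=QLP^T+Q_\perp E,\tag{3}$$

where $L$ is lower triangular and $E$ consists of the discarded rows. If $Q$ is wanted, its elementary factors are written out as they are generated.

**A smaller pipeline for $k=1$.** A *rank-one stage* has a parameter $\sigma>0$, a guess for $\sigma_2$. Put $\theta=C_2FH\sigma^2$. The stage runs consecutive phases with $\varepsilon=1/2,1/4,\dots$, for as long as $\varepsilon\ge h/H$. A phase uses

$$q=\lceil C_1\varepsilon H\rceil,\qquad\rho=\frac{\theta}{24000\,q\sqrt F}.\tag{4}$$

Here $C_1$, and then $C_2$, are chosen sufficiently large.

Each phase has a seed matrix $W$ with $\|W\|_F=1$; the first seed is $I/\sqrt n$. Let $A'$ be the stage input with all rows outside the phase set to zero. The phase runs (2) on $A'$ with $\Theta=A'W$. It ends at the first row at which

$$\sum_{j=0}^q\rho^{-2j}\|Y_j\|_F^2\ge12\,\theta m^\varepsilon.\tag{5}$$

The next seed is the concatenation of the matrices $\rho^{-j}A'^TZ_j$, normalized in Frobenius norm.

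Rows read during the phases receive zero test rows. Every later row $a_t^T$ receives the test row $a_t^TW$, where $W$ is the final seed. If a row with $\|a_t\|^2>\theta$ arrives during a phase, the phases are abandoned, and $W=a_t/\|a_t\|$ is used from that row on. The stage deflates its input by the resulting test matrix.

### 3.2. Intuition

One pass cannot apply $K=AA^T$ repeatedly, but it can apply the lower triangle of $K$ repeatedly. Doing so costs two logarithms. First, about $\log m$ multiplications must share the signal, because each uses later rows than the one before. Second, triangular truncation can enlarge the norm of the noise by a factor $\log m$ [11].

The random coefficients in (2) remove the second loss, because they keep different blocks from adding coherently. They could also destroy the signal. This is why all strides are present: wherever the signal lies in the stream, the relevant part of the triangle is a union of few blocks.

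The noise is controlled in a Schatten norm, and passing from that norm to the trace costs $m^\varepsilon$. Algorithm 1 pays for this with more stages. The rank-one stage instead halves $\varepsilon$ repeatedly, and its improving seeds allow it to halve the depth as well.

## 4. Error Bounds and Computational Cost

Theorems 1 and 2 bound the residual in (3). Theorem 3 converts these bounds into approximations of the SVD, and Theorem 4 shows that they are nearly optimal. The input is fixed independently of the algorithm's randomness. Arithmetic is exact until rounding is discussed in Section 4.2.

### 4.1. Error Bounds

#### 4.1.1. The residual

**Theorem 1.** *Algorithm 1 stores $O(nk^2m^\varepsilon\log^{11}m)$ numbers. For every $A$, with probability at least $1-1/m$,*

$$\|E\|^2\le C\varepsilon^{-1}\sqrt k\;\log m\,\log\log m\;\sigma_{k+1}^2.$$

**Theorem 2.** *Let $k=1$, and let $0<\sigma_-\le\sigma_+$ be given with $\sigma_2\le\sigma_+$. Replace Step 2 by $CH^6$ rank-one stages for each guess $\sigma=2^i\sigma_-\le2\sigma_+$, $i\ge0$. The algorithm stores $n\log(2\sigma_+/\sigma_-)\,\mathrm{polylog}\,m$ numbers. With probability at least $1-1/m$,*

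$$\|E\|^2\le C\log m\,(\log\log m)^2\max(\sigma_2,\sigma_-)^2.$$

*Proof.* See Sections A.2 and A.3.

The range of guesses plays the same role as the range of learning rates in [4].

#### 4.1.2. Singular values, subspaces and rank-$k$ approximation

Let $\widehat A_k=QL_kP^T$, where $L_k$ is the truncated SVD of $L$. Let $\theta_Q$ and $\theta_P$ be the largest canonical angles between the leading $k$-dimensional left and right singular subspaces of $QLP^T$ and those of $A$.

**Theorem 3.** *If $\|E\|\le\Delta$ in (3), then*

$$\sigma_i^2-\Delta^2\le\sigma_i(L)^2\le\sigma_i^2,\qquad\|A-\widehat A_k\|^2\le\sigma_{k+1}^2+\Delta^2.$$

*If also $\sigma_k>\sigma_{k+1}$, then*

$$\sin\theta_Q\le\frac{(\sigma_{k+1}^2+\Delta^2)^{1/2}}{\sigma_k},\qquad\sin\theta_P\le\frac{\Delta^2}{\sigma_k^2-\sigma_{k+1}^2}.$$

*Proof.* See Section A.4.

In particular, when $\sigma_-\le\sigma_2$, Theorem 2 recovers the leading right singular vector with $\sin\theta_P\le C\log m\,(\log\log m)^2/(R-1)$.

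#### 4.1.3. Optimality

In the next theorem, the algorithm has free access to random bits and unlimited computation while it processes a row. Only the state kept between rows is counted.

**Theorem 4.** *Let $\alpha\ge2$. Suppose that an algorithm makes $\tau$ passes, keeps $\mathcal S\ge1$ bits, and outputs a matrix $W$ with at most $n/8$ orthonormal columns. Suppose that for every $n\times n$ matrix with $\|A\|\le1$,*

$$\|A(I-WW^T)\|\le\alpha\sigma_2+1/n$$

*with probability at least $2/3$. Then $\tau\,\alpha^2\log\alpha\ge c\log(n^2/\mathcal S)$.*

*Proof.* See Section A.5.

Since $\sigma_{k+1}\le\sigma_2$, this covers (1) for all $k\le n/8$. The proof also shows that constant overlap with the leading right singular vector, on all inputs of ratio at least $R\ge2$, requires $\tau R\log R\ge c\log(n^2/\mathcal S)$.

### 4.2. Computational Cost

The matrix $K$ is never formed. For each depth $j$ and level $a$, keep the sum $T_a$ of the matrices $a_sY_{j-1}(s,:)$ over the rows already read in the current level-$a$ interval. For each stride $D$ and admissible level $a$, keep two more $n\times\ell$ matrices:

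- the first is increased by $T_aG$ whenever a level-$a$ interval ends;
- the second is set to $T_{a+D}G$ whenever a level-$a$ interval begins.

Each $G$ is fresh, and both matrices are reset when a level-$(a+D)$ interval ends. Row $t$ of $Y_j$ is $a_t^T$ times the sum of all these matrices, plus the diagonal term $\|a_t\|^2Y_{j-1}(t,:)G$.

There are $O(H)$ such matrices per depth. A stage of Algorithm 1 therefore stores $O(nH^5)$ numbers and spends $n\,\mathrm{polylog}\,m$ operations per row. A rank-one stage also accumulates $A'^TZ_j$, and its storage and work per row are $n\,\mathrm{polylog}\,m$.

To compare with Theorem 4 we must count bits. Let $\|A\|\le1$ and $\zeta\le1/m$, and round the state after each row to multiples of $\xi=\zeta^{CH}$. With overwhelming probability, all Gaussian entries are at most $m$ in modulus. Since (2) has depth $O(H)$, the stored numbers are then at most $\zeta^{-O(H)}$, and the test matrices change by at most $\xi\zeta^{-O(H)}$. Rounding errors in a deflation are propagated only by orthogonal maps. Hence $Q_\perp^TZ$ and the error in the outgoing rows obey the same bound, for an exactly orthogonal $[Q\ Q_\perp]$.

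The proofs treat each stage and phase with the input it actually receives, so these errors only add. If $\sigma_{k+1}$ is replaced by $\sigma_{k+1}+\zeta$, and $\sigma_-\ge\zeta$, every quantity that the proofs bound from below is at least $\zeta^{O(H)}$. The bounds therefore persist, with this replacement, for words of $O(\log m\log(1/\zeta))$ bits.

## 5. Conclusion

For fixed rank and polynomially many rows, one pass in almost linear memory attains the spectral approximation factor $(\log n)^{1/2+o(1)}$. Neither a constant number of further passes nor memory $n^{2-\varepsilon}$ improves the exponent. The exact doubly logarithmic factors, the optimal dependence on $k$, and the removal of $m^\varepsilon$ for $k>1$ remain open.

## Appendix

### A.1. Four lemmas

Define the positive maps

$$\Phi_K(X)=\sum_\beta K_\beta XK_\beta^T,\qquad\Psi(X)=\sum_{J\text{ dyadic}}\Pi_JX\Pi_J.$$

For $0<\varepsilon\le1/2$, put $p=1/(1-\varepsilon)$ and $\nu=8\sqrt F/\varepsilon$. For $X\succeq0$, we have $\operatorname{tr}\Psi(X)=(H+1)\operatorname{tr}X$ and $\|X\|_{(p)}\ge m^{-\varepsilon}\operatorname{tr}X$.

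**Lemma 1 (noise).** *For every real $m\times m$ matrix $K$ and every $X\succeq0$,*

$$\|\Phi_K(X)\|_{(p)}\le\nu^2\|K\|^2\|X\|_{(p)}.$$

*Proof.* It suffices to obtain the constant $64/\varepsilon^2$ for one family. Each family has two properties.

First, its blocks are disjoint. Indeed, if $(t,s)$ lies in a block with levels $a$ and $a+D$, then the smallest dyadic interval containing $t$ and $s$ has level in $(a,a+D]$. This determines $a$, and then the block.

Second, any two of its row sets are nested or disjoint, and likewise for column sets. This is clear for dyadic intervals. Two sets $J^+$ of the same level are disjoint or are suffixes of one interval. A set $J^+$ of level less than $a$ lies in a single level-$a$ interval, while one of level $a$ is a union of such intervals. The sets $J^-$ are symmetric.

*Step 1: a common majorant.* We construct $\overline X$ with $\|\overline X\|_{(p)}\le32\varepsilon^{-2}\|X\|_{(p)}$ such that

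$$X_{\mathcal J}:=\sum_{J\in\mathcal J}\Pi_JX\Pi_J\preceq\overline X\tag{6}$$

for every collection $\mathcal J$ of disjoint column sets.

Suppose first that $X$ is a projector of rank $d$, and fix $\lambda>0$. Visit the column sets in order of increasing size. At a set $J$, select unit vectors $x$ that are supported in $J$, are orthogonal to all earlier selections, and satisfy $x^TXx>\lambda$. Continue until none remains. At most $d/\lambda$ vectors are selected in total.

Every vector selected up to the visit of $J$ is supported inside $J$ or outside $J$. So if $x$ is orthogonal to all selections, then $\Pi_Jx$ is orthogonal to those made up to that visit. Hence $x^T\Pi_JX\Pi_Jx\le\lambda\|\Pi_Jx\|^2$, and therefore $x^TX_{\mathcal J}x\le\lambda\|x\|^2$.

Let $\mathcal W_j$ be the span of the selections for $\lambda=2^{-1},\dots,2^{-j}$, with $\mathcal W_0=\{0\}$. Let $D_j$ project onto $\mathcal W_{j+1}\cap\mathcal W_j^\perp$. Then $\operatorname{rank}D_j\le2^{j+1}d$ and $\|X_{\mathcal J}^{1/2}D_j\|^2\le2^{-j}$. Also, $X_{\mathcal J}$ vanishes on vectors orthogonal to all the $\mathcal W_j$. The triangle and Cauchy–Schwarz inequalities give

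$$X_{\mathcal J}\preceq c_\varepsilon\sum_{j\ge0}2^{-j+\varepsilon j/2}D_j,\qquad c_\varepsilon=\sum_{j\ge0}2^{-\varepsilon j/2}\le4/\varepsilon.$$

In general, write $X=\sum_d\gamma_dX_d$, where $\gamma_d\ge0$ and $X_d$ projects onto the first $d$ eigenvectors. Let $D_{j,d}$ be the projectors constructed for $X_d$, and set

$$\overline X=c_\varepsilon\sum_j2^{-j+\varepsilon j/2}\sum_d\gamma_dD_{j,d}.$$

The $r$ largest eigenvalues of the inner sum total at most $\sum_d\gamma_d\min(r,2^{j+1}d)$. This is the corresponding total for $X\otimes I_{2^{j+1}}$. By weak majorization, the inner sum has Schatten norm at most $2^{(j+1)/p}\|X\|_{(p)}$. Thus $\|\overline X\|_{(p)}\le2c_\varepsilon^2\|X\|_{(p)}$, and (6) holds.

*Step 2: summation.* Order the blocks by increasing size of their row sets $\mathcal R_i$. Put

$$M_i=K_{\beta_i}XK_{\beta_i}^T,\qquad T_i=\sum_{l\le i}M_l,\qquad\Delta_i=T_i^{p-1}-T_{i-1}^{p-1},$$

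and let $T$ be the full sum. Since $0<p-1\le1$, operator monotonicity gives $\Delta_i\succeq0$. Since $T_{i-1}$ commutes with $\Pi_{\mathcal R_i}$, the matrix $\Delta_i$ is supported on $\mathcal R_i\times\mathcal R_i$.

For $l\ge i$, the set $\mathcal R_l$ contains $\mathcal R_i$ or is disjoint from it. Blocks of the first kind have disjoint column sets. So (6) gives $\operatorname{tr}(\Delta_i\sum_{l\ge i}M_l)\le\operatorname{tr}(\Delta_iK\overline XK^T)$. By convexity of $\operatorname{tr}T^p$,

$$\operatorname{tr}T^p\le p\sum_l\operatorname{tr}(T_l^{p-1}M_l)=p\sum_i\operatorname{tr}\Big(\Delta_i\sum_{l\ge i}M_l\Big)\le p\operatorname{tr}(T^{p-1}K\overline XK^T).$$

Hölder's inequality now yields $\|T\|_{(p)}\le2\|K\|^2\|\overline X\|_{(p)}$. ∎

**Lemma 2 (growth).** *Let $K=K_S+K_N$ with $K_S,K_N\succeq0$. Let $y$ be a unit vector with $y^TKy\ge\theta>0$. Suppose that $q\ge2$, $\kappa\ge1$, $\operatorname{tr}K_S\le\kappa\theta$ and*

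$$\|K_N\|\le\rho:=\frac{\theta}{6000\,q\sqrt{\kappa F}}.$$

*Then $\|\Phi_K^j(yy^T)\|\ge2^q\rho^{2j}$ for some $1\le j\le q$.*

*Proof. Step 1: a short sum of blocks.* Put $\delta=\theta/(100q)$. Mark the index $1$, and every index $t$ at which $\lfloor\delta^{-1}\sum_{s\le t}(K_S)_{ss}\rfloor$ increases. There are at most $101\kappa q$ marks. On any interval without marks, $K_S$ has trace less than $\delta$.

Apply the following recursion, starting from $J'=\{1,\dots,m\}$. Let $J$ be the smallest dyadic interval containing all marks of $J'$. Split the range of levels between $J$ and $J'$ into aligned ranges whose lengths are powers of two, using each length at most twice. This gives a chain $J=J_0\subset\dots\subset J_r=J'$ of pairs, with $r\le2h$. Select both blocks of each pair, and call $J_i\setminus J_{i-1}$ a *cell*. If $J$ is a singleton, select its diagonal block with coefficient $1/2$. Otherwise, select the stride-one block joining the two halves of $J$, and recurse on both halves.

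There are fewer than $202\kappa q$ calls, and each selects at most $2F$ blocks. So at most $n_0=\lfloor404\kappa qF\rfloor$ blocks are selected. Let $T_0$ be the sum of the selected $K_\beta$, with their coefficients.

An entry of the lower triangle is covered exactly once unless its two indices lie in the same cell. Hence $K-T_0-T_0^T$ is the direct sum of the restrictions of $K$ to the cells. A cell consists of at most two intervals without marks, so each restriction has norm at most $2\delta+\|K_N\|\le3\delta$. Therefore $T=T_0+\frac32\delta I$ satisfies $T+T^T\succeq K\succeq0$. In particular, $\|Ty\|\ge\theta/2$.

*Step 2: its powers grow.* Let $g>\|T^qy\|^{1/q}$. We have $\|e^{-uT}\|\le1$ for $u\ge0$. On $0\le u\le q/(eg)$, the Taylor polynomial of degree $q-1$ of $e^{-uT}y$ has remainder at most $(ug)^q/q!\le1$. So this polynomial has norm at most $2$ there.

Markov's inequality states that a polynomial of degree $d$ bounded by $1$ on $[0,a]$ has derivative at most $2d^2/a$ there. Applying it in each direction at $u=0$ gives $\|Ty\|\le4eqg$. Consequently,

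$$\|T^qy\|\ge\big(\theta/(8eq)\big)^q>(4\delta)^q.$$

If $\|T_0^jy\|\le2^q(\delta/2)^j$ held for all $0\le j\le q$, the binomial theorem would contradict this. Hence $\|T_0^jy\|>2^q(\delta/2)^j$ for some $1\le j\le q$.

*Step 3: counting products.* Give each off-diagonal block a half-integer position that separates its columns from its rows. Give the diagonal block at $t$ the position $t$. If $K_{\beta'}K_\beta\ne0$, then $\beta'$ has a larger position than $\beta$, or both are the same diagonal block. So a nonzero product is determined by the multiset of its factors.

With $z=q/(2n_0)\le1/2$, the number of nonzero terms in $T_0^j$ is thus at most

$$\binom{n_0+j-1}{j}\le z^{-j}(1-z)^{-n_0}\le2^qz^{-j}.$$

For any vectors, $\|\sum_{i=1}^dx_i\|^2\le d\,\|\sum_ix_ix_i^T\|$. It follows that $\|\Phi_K^j(yy^T)\|\ge2^q(z\delta^2/4)^j\ge2^q\rho^{2j}$. ∎

**Lemma 3 (growth implies overlap).** *Let $K=S\widetilde S^T+K'$ with $\|K'\|\le\rho/(4\nu)$. Let $X\succeq0$ satisfy $\|\Phi_K(X)\|_{(p)}\ge\frac12\rho^2\|X\|_{(p)}>0$. Then*

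$$\operatorname{tr}\big(\widetilde S^T\Psi(X)\widetilde S\big)\ge\frac{\rho^2m^{-\varepsilon}}{8HF\|S\|^2}\operatorname{tr}X.$$

*Proof.* We have $\Phi_K(X)\preceq2\Phi_{S\widetilde S^T}(X)+2\Phi_{K'}(X)$. By Lemma 1,

$$\operatorname{tr}\Phi_{S\widetilde S^T}(X)\ge\|\Phi_{S\widetilde S^T}(X)\|_{(p)}\ge\rho^2\|X\|_{(p)}/8.$$

Each column set is a disjoint union of at most $H$ dyadic intervals. Hence

$$\|(S\widetilde S^T)_\beta X^{1/2}\|_F^2\le H\sum_{J\subseteq\mathcal C_\beta,\ J\text{ dyadic}}\|\Pi_{\mathcal R_\beta}S\widetilde S^T\Pi_JX^{1/2}\|_F^2.$$

Within one family, the blocks whose column sets contain a given $J$ have disjoint row sets. Summing over $\beta$ gives $\operatorname{tr}\Phi_{S\widetilde S^T}(X)\le HF\|S\|^2\operatorname{tr}(\widetilde S^T\Psi(X)\widetilde S)$. ∎

**Lemma 4 (sampling).** *Fix $M\succeq0$ and $j\le q$, and put $X_j=\Phi_K^j(\Theta\Theta^T)$. With probability at least $1-m^{-6}$, the number $\operatorname{tr}(MY_jY_j^T)$ is within a factor $2$ of $\operatorname{tr}(MX_j)$. The same holds for $Z_j$ and $\Psi(X_j)$.*

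*Proof.* Given $Y_{i-1}$, the columns of $Y_i$ are independent centered Gaussians with covariance $\Phi_K(Y_{i-1}Y_{i-1}^T)/\ell$. For fixed $M'\succeq0$, the ratio of $\operatorname{tr}(M'Y_iY_i^T)$ to its conditional mean is therefore a convex combination of $\chi^2_\ell/\ell$ variables. By Jensen's inequality and the Chernoff bound, it lies in $[1-\eta,1+\eta]$ except with probability $2e^{-\ell\eta^2/8}$. The same is true of the steps that form $Y_0$ and $Z_j$.

Apply this to the at most $q+2$ steps, with $\eta=1/(2q+4)$. At each step, take for $M'$ the image of $M$ under the adjoints of the later maps. Since $q=O(H)$ and $\ell=CH^3$, the result follows. ∎

### A.2. Proof of Theorem 1

Each stage receives a matrix $O^TA$, where $O$ has orthonormal columns. Its input therefore has the form

$$SV_k^T+N,\qquad NV_k=0,\qquad\|N\|\le\sigma_{k+1},\qquad K=SS^T+NN^T.$$

We pad it with zero rows for the analysis. Deleting the corresponding rows of a test matrix only improves the estimates below.

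Deflation replaces $S$ by $Q_\perp^TS$, so no norm of $S$ increases. If $Z\ne0$ is any set of columns of the test matrix, then $Z=QQ^TZ$. Hence $\|S\|_F^2$ decreases by

$$\|Q^TS\|_F^2\ge\|S^TZ\|_F^2/\|Z\|_F^2.\tag{7}$$

In Step 1, $Q_\perp^TS=-Q_\perp^TN\Omega(V_k^T\Omega)^{-1}$. Markov's inequality gives $\|\Omega\|_F\le m^2$ except with probability $m^{-2}$. Each row of $(V_k^T\Omega)^{-1}$ has norm distributed as $1/|N(0,1)|$, so this inverse has Frobenius norm at most $m^4$ except with probability $m^{-2}$. Thus, after Step 1,

$$\|S\|_F\le m^6\sigma_{k+1}.\tag{8}$$

This settles the case $\sigma_{k+1}=0$, so assume that $\sigma_{k+1}>0$. Condition on the input of a later stage. Put $\theta=\|S\|^2$, $q=H$ and $\kappa=k$, and define $\rho$ as in Lemma 2. Suppose that

$$\theta\ge\theta_*:=24000\,H\sqrt{kF}\,\nu\,\sigma_{k+1}^2,$$

which means that $\sigma_{k+1}^2\le\rho/(4\nu)$.

Apply Lemma 2 to the leading left singular vector of $S$. Since $2^q=m\ge\|I\|_{(p)}$, there is a least $j\in\{1,\dots,H\}$ with $\|\Phi_K^j(I)\|_{(p)}\ge\rho^{2j}\|I\|_{(p)}$. Then $X=\Phi_K^{j-1}(I)$ satisfies $\|\Phi_K(X)\|_{(p)}\ge\rho^2\|X\|_{(p)}$.

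Use Lemma 3 with $\widetilde S=S$, and Lemma 4 with $M=SS^T$ and with $M=I$. Except with probability $2m^{-6}$,

$$\frac{\|S^TZ_{j-1}\|_F^2}{\|Z_{j-1}\|_F^2}\ge\frac{\rho^2m^{-\varepsilon}}{32H(H+1)F\theta}\ge\frac{c\,\|S\|_F^2}{k^2m^\varepsilon H^4F^2}.$$

At most $m$ stages receive any rows, so a union bound applies. Since $F^2=O(H)$, (7) and (8) show that $\|S\|^2<\theta_*$ after $Ck^2m^\varepsilon H^6$ stages. Finally,

$$\|E\|^2\le\theta_*+\sigma_{k+1}^2=O(\varepsilon^{-1}\sqrt k\,HF)\,\sigma_{k+1}^2.$$

The storage bound follows from Section 4.2. ∎

### A.3. Proof of Theorem 2

Stages with a wrong guess do no harm, because deflation never increases $\|S\|$. Consider a guess with $\sigma_2\le\sigma\le2\max(\sigma_2,\sigma_-)$. Write the input of one of its stages as $sv^T+N$, where $v=V_1$. For a segment $A'=s'v^T+N'$ of this input, call $\|s'\|^2$ its *mass*.

We show that if $\|s\|^2\ge4h\theta$, then the stage reduces $\|s\|^2$ by a fraction $cH^{-5}$. By (8), this gives $\|E\|^2\le4h\theta+\sigma^2$ after $CH^6$ stages, which is the claimed bound.

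Call a nonzero matrix $\Gamma\succeq0$ *$\eta$-good* if $\Gamma\succeq xx^T$ for some $x$ with

$$v^Tx\ge\sqrt{\eta\operatorname{tr}\Gamma},\qquad\|Nx\|\le\tfrac14\sqrt\theta\;v^Tx.\tag{9}$$

We prove inductively that each seed $W$ has a good matrix $\Gamma$ for which

$$\operatorname{tr}(MWW^T)\ge\operatorname{tr}(M\Gamma)/(4\operatorname{tr}\Gamma).\tag{10}$$

Here $M\succeq0$ is a single matrix, specified in Step 1 or Step 3 below. It depends only on the stage input, the phase number and the starting row. For the first seed, $\Gamma=I$ is $1/m$-good, with $x=v$. A phase with parameters $\varepsilon$ and $q$ will produce

$$\eta=c\,m^{-\varepsilon}(qFH)^{-2}.\tag{11}$$

Assume for now that the phases are not abandoned.

*Step 1: a phase consumes mass at most $2\theta$.* There are at most $h$ phases, so by induction enough mass remains. Let $A'$ be the shortest segment that starts with the phase and has mass at least $\theta$. If its last row has squared norm above $\theta$, the phase must end before that row. Otherwise the mass of $A'$ is at most $2\theta$.

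In that case put $K=A'A'^T$ and $y=A'x$, with $x$ from (9). Then

$$\|y\|^2\ge\tfrac9{16}\theta\eta\operatorname{tr}\Gamma,\qquad y^TKy\ge(s'^Ty)^2\ge\tfrac{15}{16}\theta\|y\|^2.$$

Lemma 2 applies with $\theta/2$ in place of $\theta$ and $\kappa=4$, and its rate is the $\rho$ of (4). Define $M$ by

$$\operatorname{tr}(MX)=\sum_{j=0}^q\rho^{-2j}\operatorname{tr}\Phi_K^j(A'XA'^T).$$

Then $\operatorname{tr}(M\Gamma)\ge2^q\|y\|^2$. By (10) and Lemma 4, the left side of (5) reaches $2^{q-4}\theta\eta$ by the end of $A'$.

The preceding phase had parameter $2\varepsilon$ and depth at most $2q$. So $\eta\ge c\,m^{-2\varepsilon}(qFH)^{-2}$, and this also holds for the first seed. Since $q\ge C_1\varepsilon H$ and $\varepsilon H\ge h$, a large $C_1$ gives $2^{q-4}\eta\ge12m^\varepsilon$. Hence the phase ends within $A'$.

*Step 2: the next seed is good.* Now let $A'$ be the segment that the phase actually reads. Put

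$$K=A'A'^T,\qquad X_0=A'WW^TA'^T,\qquad X=\sum_{j=0}^q\rho^{-2j}\Phi_K^j(X_0),\qquad\Gamma=A'^T\Psi(X)A'.$$

We have $\|X_0\|_{(p)}\le\|A'\|^2\le3\theta$. By (5) and Lemma 4, $\|X\|_{(p)}\ge6\theta$. Since $X\preceq X_0+\rho^{-2}\Phi_K(X)$, it follows that $\|\Phi_K(X)\|_{(p)}\ge\frac12\rho^2\|X\|_{(p)}$.

Let $z\perp v$ with $\|z\|\le\gamma:=4\sigma/\sqrt\theta$. Then

$$K=s'\big(A'(v+z)\big)^T+K',\qquad K'=N'N'^T-s'(N'z)^T.$$

For large $C_2$, we have $\|K'\|\le7\sigma^2\le\rho/(4\nu)$. Also, $\operatorname{tr}\Gamma\le3\theta(H+1)\operatorname{tr}X$. Lemma 3 therefore gives

$$(v+z)^T\Gamma(v+z)\ge\frac{\rho^2m^{-\varepsilon}}{48H(H+1)F\theta^2}\operatorname{tr}\Gamma\ge\eta\operatorname{tr}\Gamma,$$

with $\eta$ as in (11).

Apply the minimax theorem to the bilinear function $u^T\Gamma^{1/2}(v+z)$, where $\|u\|\le1$. It yields a vector $x=\Gamma^{1/2}u$ with

$$v^Tx-\gamma\|(I-vv^T)x\|\ge\sqrt{\eta\operatorname{tr}\Gamma}.$$

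This implies (9), and $xx^T\preceq\Gamma$. Lemma 4, applied to each $Z_j$ with the matrices $A'MA'^T$ and $A'A'^T$, gives (10) for the next seed.

The last row of a phase is random. We therefore condition on the start of the phase and apply Lemma 4 for every possible last row. Over all phases and stages there are $O(m^2hH)$ applications, so their total failure probability is at most $m^{-2}$.

*Step 3: progress.* The last phase has $\varepsilon<2h/H$, so $m^\varepsilon\le4H^2$ and $q=O(h)$. Thus the final seed has $\eta\ge cH^{-5}$. If the phases are abandoned instead, Steps 1 and 2 apply up to that row. In that case $\Gamma=WW^T$ is $1/2$-good, because $(v^TW)^2\ge1-\sigma^2/\theta$ and $\|NW\|\le\sigma$.

In both cases the remaining segment $A'$ has mass $\|s'\|^2\ge\|s\|^2/2\ge\theta$, and the test matrix is $Z=A'W$. Take $M=A'^Ts's'^TA'$. By (9), $s'^TA'x\ge\frac34\|s'\|^2v^Tx$. So (10) gives $\|s^TZ\|^2\ge\eta\|s'\|^4/8$, while $\|Z\|_F^2\le2\|s'\|^2$. By (7), $\|s\|^2$ decreases by at least $\eta\|s\|^2/32$. ∎

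### A.4. Proof of Theorem 3

By (3), $A^TA=PL^TLP^T+E^TE$. Weyl's inequality gives the singular value bounds. The identity

$$(A-\widehat A_k)^T(A-\widehat A_k)=P(L-L_k)^T(L-L_k)P^T+E^TE$$

gives the approximation bound.

Let $\widehat U$ be an orthonormal basis of the computed left subspace. Then $(I-\widehat U\widehat U^T)U_k\Sigma_k=(I-\widehat U\widehat U^T)(A-\widehat A_k)V_k$, which bounds $\sin\theta_Q$.

Let $\widehat V_\perp$ contain the trailing $n-k$ eigenvectors of $PL^TLP^T$. Their eigenvalues form a matrix $\Lambda$ with $\|\Lambda\|\le\sigma_{k+1}^2$. The matrix $D=\widehat V_\perp^TV_k$ satisfies $D\Sigma_k^2=\Lambda D+\widehat V_\perp^TE^TEV_k$. Taking norms bounds $\sin\theta_P=\|D\|$. ∎

### A.5. Proof of Theorem 4

We write $\mathrm I$ for mutual information and $\mathrm D$ for relative entropy.

**Lemma 5.** *Let $\mathcal E$ be a uniformly random $b$-dimensional subspace of $\mathbb R^n$, and let $v$ be a uniform unit vector in $\mathcal E$. Let $\Xi$ be any discrete random variable of entropy at most $\Lambda$. For every integer $1\le r\le b/4$,*

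$$\mathrm I(v;\Xi)\le\frac{4n}b\,\mathrm I(v;\Xi\mid\mathcal E)+\frac\Lambda r+\frac{nr}b.$$

*Proof.* Consider three laws for $(v_1,\dots,v_r)$. Under $\mathsf P$, the vectors are conditionally independent copies of $v$ given $(\mathcal E,\Xi)$. Under $\mathsf Q$, they are conditionally independent uniform unit vectors in $\mathcal E$. Under $\mathsf U$, they are independent uniform unit vectors in $\mathbb R^n$. Data processing, and superadditivity of relative entropy against a product measure, give

$$\mathrm D(\mathsf P\|\mathsf Q)\le r\,\mathrm I(v;\Xi\mid\mathcal E),\qquad r\,\mathrm I(v;\Xi)\le\Lambda+\mathrm D(\mathsf P\|\mathsf U).\tag{12}$$

Let $g\le1$ be the Gram determinant of the vectors. The Gram matrix of $r$ independent uniform unit vectors in dimension $d\ge r$ has density proportional to $g^{(d-r-1)/2}$ [18, Section 5.1]. By rotation invariance, $d\mathsf Q/d\mathsf U=c_0\,g^{-(n-b)/2}$. Here $c_0\le1$ because $g\le1$. Thus

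$$\mathrm D(\mathsf P\|\mathsf U)\le\mathrm D(\mathsf P\|\mathsf Q)+\tfrac{n-b}2\,\mathbb E_{\mathsf P}\log(1/g).$$

Under $\mathsf Q$, the determinant $g$ is a product of independent variables $\beta_i\sim\mathrm{Beta}(\frac{b-i}2,\frac i2)$, for $1\le i<r$. With $\psi'$ the trigamma function,

$$\log\mathbb E\,\beta_i^{-b/8}=\int_0^{b/8}\!\int_0^{i/2}\psi'(b/2-x-y)\,dy\,dx\le\frac{bi}{16}\,\psi'(b/4)\le\frac i2.$$

The variational formula for relative entropy now gives $\frac b8\,\mathbb E_{\mathsf P}\log(1/g)\le\mathrm D(\mathsf P\|\mathsf Q)+r^2/4$. Hence $\mathrm D(\mathsf P\|\mathsf U)\le\frac{4n}b\mathrm D(\mathsf P\|\mathsf Q)+\frac nbr^2$. Combining this with (12) proves the lemma. ∎

**The instance.** Put $d=\lceil144\alpha^2\rceil$ and $b=\lfloor n/d\rfloor$. We may assume that $n\ge Cd\sqrt{\mathcal S}$, since otherwise the theorem is immediate.

Choose a uniform unit vector $v$. Given $v$, choose independent uniform $b$-dimensional subspaces $\mathcal E_1,\dots,\mathcal E_d$ containing it. Stream an orthonormal basis of each subspace, chosen as a function of that subspace alone and scaled by $d^{-1/2}$. Pad with zero rows. Then

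$$A^TA=vv^T+d^{-1}\sum_iP_i,$$

where the $P_i$ are independent uniform projectors of rank $b-1$ in $v^\perp$. In particular, $\|A\|=1$.

Represent $P_i=G_i(G_i^TG_i)^{-1}G_i^T$ with $G_i$ standard Gaussian. For $a\ge a'$, the singular values of an $a\times a'$ Gaussian matrix lie within $\sqrt{a'}+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ [19]. So with probability $1-O(ne^{-cn})$, we have $\sigma_{\min}(G_i)\ge\sqrt n/2$ for all $i$ and $\|[G_1\ \cdots\ G_d]\|\le3\sqrt n$. Then $\sigma_2^2\le36/d$.

On this event, a successful output has $\|(I-WW^T)v\|\le1/2+1/n$, and so $\|W^Tv\|^2\ge1/2$. Fix the random bits so that this last event has probability at least $1/2$. If $W$ were independent of $v$, its probability would be at most $e^{-cn}$, by concentration on the sphere. Data processing therefore gives $\mathrm I(v;W)\ge cn$.

**Growth of information.** Let $M_t$ be the state after the $t$-th basis has been read, counting over all passes. Put $\Xi_t=(M_1,\dots,M_t)$ and $I_t=\mathrm I(v;\Xi_t)$. Let $\mathcal E$ be the subspace read at step $t$. We claim that

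$$\mathrm I(v;\Xi_t\mid\mathcal E)\le I_{t-1}.$$

Expand the left side by the chain rule. Steps that read $\mathcal E$ contribute zero. Consider any other step $u$. Fixing $\Xi_{u-1}$ imposes a separate condition on each subspace, so the subspaces remain independent given $(v,\Xi_{u-1})$. Hence $M_u$ is conditionally independent of $\mathcal E$. Since conditioning reduces entropy,

$$\mathrm I(v;M_u\mid\Xi_{u-1},\mathcal E)\le\mathrm I(v;M_u\mid\Xi_{u-1}).$$

Summing over $u<t$ proves the claim.

Apply Lemma 5 with $\Lambda=\tau d\mathcal S$, $r=\lceil\sqrt{\mathcal S}\rceil$ and $n/b\le2d$. It gives $I_t\le8dI_{t-1}+5\tau d\sqrt{\mathcal S}$. Since $I_0=0$,

$$cn\le I_{\tau d}\le\tau\sqrt{\mathcal S}\,(8d)^{\tau d}.$$

Taking logarithms completes the proof. ∎
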